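# A note on the solution set of a random moment problem on a compact interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose a vector of $n$ moments uniformly from the moment space of the interval $[0,1]$, and let $D_n$ be the Kolmogorov diameter of the set of all probability measures on $[0,1]$ with these moments. We prove that the distribution function of $nD_n-\log n-\log\log n$ converges to $s\mapsto\exp(-(e-2)e^{-s})$ as $n\to\infty$. The point at which the moments leave the distribution function most uncertain is asymptotically arcsine distributed and independent of the standardized diameter.

## 1 Introduction

Write $c_k(\mu)=\int_0^1x^k\mu(dx)$ for the moments of a probability measure $\mu$ on $[0,1]$, and let
$$\mathcal M_n=\{(c_1(\mu),\dots,c_n(\mu))^T \mid \mu \text{ is a probability measure on } [0,1]\}\tag{1.1}$$
be the $n$th moment space. A typical point of this convex body is modelled by a uniformly distributed vector $C_n\sim\mathcal U(\mathcal M_n)$. Chang, Kemperman and Studden (1993) proved that its first components concentrate at the moments of the arcsine distribution, with Gaussian fluctuations. Large deviations were obtained by Gamboa and Lozada-Chang (2004), and sections of $\mathcal M_n$ were treated by Dette, Tomecki and Venker (2020). Birke and Dette (2008) showed that the roots of the orthogonal polynomial of degree $m$ determined by $C_{2m-1}$ form a Jacobi ensemble with $\beta=4$. These roots support one particular measure with moments $C_{2m-1}$, whose weights have a Dirichlet distribution [see Killip and Nenciu (2004) and Gamboa and Rouault (2010)].

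This note is concerned with the size of the whole set $\mathcal S_n(c)$ of probability measures on $[0,1]$ with moment vector $c$, measured by
$$D_n(c)=\sup_{\mu,\nu\in\mathcal S_n(c)}\ \sup_{x\in[0,1]}|\mu([0,x])-\nu([0,x])|.\tag{1.2}$$
For a given $c$ this quantity is described by the Chebyshev–Markov–Stieltjes inequalities [see Karlin and Studden (1966), and Lindsay and Basak (2000) for a statistical discussion]. It equals $2/(n+1)$ at the arcsine moments, but for every $n$ it also takes values arbitrarily close to 1. Its typical size does not seem to have been studied. We show that for all $s\in\mathbb R$
$$\lim_{n\to\infty}P\big(nD_n(C_n)-\log n-\log\log n\le s\big)=\exp\big(-(e-2)e^{-s}\big).\tag{1.3}$$
The largest of the Dirichlet weights satisfies (1.3) with $1/2$ in place of $e-2$. Hence the weights at the roots have the right order of magnitude, but do not give the limit law.

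Section 2 expresses $D_n$ through the largest mass that can be placed at a point, and this mass through orthogonal polynomials. In Section 3 we find its exact distribution at a fixed point and prove a law of large numbers for the variation of its logarithm. We then deduce (1.3), together with the asymptotic location of the maximum.

The diffusion approximation used there follows the method of Killip and Stoiciu (2009) and Valkó and Virág (2009), and the first passage identity is of the type introduced by Durbin (1985). The limit distribution in Theorem 3.2, and the number $e-2$ in its absolute mean, were found by Forrester (2022) in a different problem, namely the joint moments of the characteristic polynomial of the circular symplectic ensemble and its derivative.

## 2 Maximal masses and reproducing kernels

Let $n\ge1$, let $c$ be an interior point of $\mathcal M_n$ with canonical moments $p_1,\dots,p_n$, and define the maximal mass
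$$\rho(x)=\max\{\mu(\{x\})\mid\mu\in\mathcal S_n(c)\}.$$
Every $\mu\in\mathcal S_n(c)$ is the image of a symmetric probability measure $\tilde\mu$ on the circle under $x(\theta)=(1+\cos\theta)/2$. We need the following standard facts [see Dette and Studden (1997) and Simon (2005)]. The orthonormal polynomials $\varphi_0=1,\varphi_1,\dots,\varphi_n$ of $\tilde\mu$ depend only on $c$ and satisfy
$$\varphi_{k+1}(z)=\frac{z\varphi_k(z)-\alpha_k\varphi_k^*(z)}{\sqrt{1-\alpha_k^2}},\qquad \varphi_k^*(z)=z^k\varphi_k(1/z),\quad \alpha_k=2p_{k+1}-1.\tag{2.1}$$
For $j\le n$ the Christoffel–Darboux formula reads
$$\sum_{k=0}^j\varphi_k(z)\overline{\varphi_k(w)}=\frac{\varphi_j^*(z)\overline{\varphi_j^*(w)}-z\bar w\,\varphi_j(z)\overline{\varphi_j(w)}}{1-z\bar w}.\tag{2.2}$$
Moreover, $a_k(\theta)=|\varphi_k(e^{i\theta})|^2$ is positive, and every trigonometric polynomial $f$ of degree at most $k\le n$ satisfies
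$$\int f\,d\tilde\mu=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(\theta)}{a_k(\theta)}\,d\theta.\tag{2.3}$$

Define phases $\psi_k(\theta)$ by $e^{i\psi_k}=z\varphi_k(z)/\varphi_k^*(z)$, $z=e^{i\theta}$. By (2.1) we can take $\psi_0=\theta$, and
$$a_{k+1}=a_k\frac{|1-\alpha_ke^{i\psi_k}|^2}{1-\alpha_k^2},\qquad \psi_{k+1}=\psi_k+\theta-2\arg(1-\alpha_ke^{i\psi_k}).\tag{2.4}$$
Differentiation in $\theta$ gives $\psi_{k+1}'=1+\psi_k'a_k/a_{k+1}$, and therefore
$$a_k\psi_k'=a_0+\dots+a_k.\tag{2.5}$$

Let $V^+$ and $V^-$ be the real spans of the functions $\cos((n/2-j)\theta)$ and $\sin((n/2-j)\theta)$, $0\le j\le n$, respectively. They are orthogonal with respect to $\tilde\mu$, and their sum has the real reproducing kernel
$$K(\theta,\eta)=e^{-in(\theta-\eta)/2}\sum_{k=0}^n\varphi_k(e^{i\theta})\overline{\varphi_k(e^{i\eta})}.$$
The kernel of $V^\pm$ is thus $K^\pm(\theta,\eta)=\frac12(K(\theta,\eta)\pm K(\theta,-\eta))$. For $0<\theta<\pi$, formula (2.2) with $w=\bar z$ yields
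$$K^\pm(\theta,\theta)=\frac12\Big(\sum_{k=0}^na_k\pm a_n\frac{\sin\psi_n}{\sin\theta}\Big).\tag{2.6}$$
Both values are positive, because each of the two spaces contains one of the functions $1$, $\sin\theta$, $\cos(\theta/2)$, $\sin(\theta/2)$.

It will be useful to allow an arbitrary total mass. Let $\mathcal K_n\subset\mathbb R^{n+1}$ be the convex cone generated by the vectors $\gamma(\theta)=(1,x(\theta),\dots,x(\theta)^n)^T$. For an interior point $\xi=\xi_0(1,c^T)^T$ put
$$r(\theta)=r_\xi(\theta)=\max\{s\mid \xi-s\gamma(\theta)\in\mathcal K_n\}=\xi_0\,\rho(x(\theta)).$$
For $f\in V^\pm$ the square $f^2$ is a polynomial of degree at most $n$ in $x(\theta)$, so $\|f\|^2=\xi_0\int f^2d\tilde\mu$ is a linear function of $\xi$. By the Markov–Lukács theorem, every polynomial of degree at most $n$ which is nonnegative on $[0,1]$ is a sum of two such squares. Hence a vector lies in $\mathcal K_n$ (in its interior) if and only if the two quadratic forms on $V^+$ and $V^-$ are nonnegative (positive) definite. Subtracting $s\gamma(\theta)$ lowers $\|f\|^2$ by $sf(\theta)^2$, and consequently
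$$\frac1{r(\theta)}=\frac1{\xi_0}\max\{K^+(\theta,\theta),K^-(\theta,\theta)\}.\tag{2.7}$$
In particular, $r$ is positive and Lipschitz continuous. The following description of the diameter is essentially classical.

**Lemma 2.1.** *For every interior point $c$ of $\mathcal M_n$ we have $D_n(c)=\max_{x\in[0,1]}\rho(x)$.*

**Proof.** By the Chebyshev–Markov–Stieltjes theorem [Karlin and Studden (1966), Chapters II and III], for each $x\in(0,1)$ there is a measure $\mu_x\in\mathcal S_n(c)$ with $\mu_x(\{x\})=\rho(x)$ and
$$\mu_x([0,x))\le\mu([0,x))\le\mu([0,x])\le\mu_x([0,x])\qquad\text{for all }\mu\in\mathcal S_n(c).$$
This gives $D_n(c)\le\max\rho$. The function $F(x)=\mu_x([0,x])=\max_\mu\mu([0,x])$ is nondecreasing. It is upper semicontinuous by weak compactness of $\mathcal S_n(c)$, and hence right continuous. For $x<y<1$ we obtain
$$D_n(c)\ge\mu_x([0,x])-\mu_y([0,x])\ge F(x)-F(y)+\rho(y),$$
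and the right-hand side tends to $\rho(x)$ as $y\downarrow x$. $\Box$

For the arcsine distribution all $\alpha_k$ vanish, and (2.6) and (2.7) give $D_n=2/(n+1)$.

We call $\theta\in(0,\pi)$ regular if $\sin\psi_n(\theta)\ne0$. Then exactly one sign $\sigma$ attains the maximum in (2.7), and the derivative
$$S(\theta)=\frac{d}{d\theta}\log r(\theta)=\frac{d}{d\theta}\log\rho(x(\theta))$$
exists. For a fixed regular $\theta$ define $Q^\pm(\eta)=K^\pm(\theta,\eta)/K^\pm(\theta,\theta)$ and
$$G^\pm(\eta)=\frac1{\xi_0}\Big(K^\pm(\eta,\eta)-\frac{K^\pm(\theta,\eta)^2}{K^\pm(\theta,\theta)}\Big)=\max\{f(\eta)^2\mid f\in V^\pm,\ f(\theta)=0,\ \|f\|\le1\}.\tag{2.8}$$
We write $Q=Q^\sigma$ and $G=G^\sigma$, so that $S(\theta)=-2Q'(\theta)$. For $u>0$ let
$$\xi[\theta,u]=\xi+(u-r(\theta))\gamma(\theta)$$
be the vector obtained by changing the maximal mass at $\theta$ to $u$, and put $r^{\theta,u}=r_{\xi[\theta,u]}$.

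**Lemma 2.2.** *If $\theta$ is regular, then $\sigma$ and $S(\theta)$ are the same for $\xi$ and $\xi[\theta,u]$, and for all $\eta$*
$$\frac1{r^{\theta,u}(\eta)}\ge\max\{G^+(\eta),G^-(\eta)\},\qquad \frac u{r^{\theta,u}(\eta)}\ge uG(\eta)+Q(\eta)^2.\tag{2.9}$$

**Proof.** The function $Q^\pm$ is the unique element of $V^\pm$ which equals 1 at $\theta$ and is orthogonal to all elements vanishing there. We have $\|Q^\pm\|^2=\xi_0/K^\pm(\theta,\theta)$ and
$$K^\pm(\eta,\eta)/\xi_0=G^\pm(\eta)+Q^\pm(\eta)^2/\|Q^\pm\|^2.$$
Passing to $\xi[\theta,u]$ adds $(u-r(\theta))f(\theta)g(\theta)$ to the inner product of $f$ and $g$. This leaves $Q^\pm$ and $G^\pm$ unchanged and adds $u-r(\theta)$ to both numbers $\|Q^\pm\|^2$, the smaller of which becomes $u$. Both forms therefore remain positive definite, and the assertions follow from (2.7). $\Box$

## 3 Asymptotic distribution of the maximal mass

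From now on $c=C_n\sim\mathcal U(\mathcal M_n)$. The canonical moments are then independent with $p_k\sim\mathrm{Beta}(n-k+1,n-k+1)$ [see Chang, Kemperman and Studden (1993)]. Thus the $\alpha_k$ are independent with densities proportional to $(1-\alpha^2)^{n-k-1}$. With $m_k=n-k+1$ we have, for each fixed $p>0$,
$$E\alpha_k=0,\qquad v_k:=E\alpha_k^2=\frac1{2(n-k)+1},\qquad E|\alpha_k|^p=O(m_k^{-p/2}).\tag{3.1}$$

Every fixed $\theta\in(0,\pi)$ is almost surely regular. Indeed, by (2.4), either $\sin\psi_{n-1}=0$ and $|\sin\psi_n|=\sin\theta$, or $\psi_n$ is a strictly monotone function of $\alpha_{n-1}$.

We let $\xi_0$ be independent of $C_n$ and Gamma distributed with shape $n+1$ and scale 1. The map $(\xi_0,c)\mapsto\xi$ has Jacobian $\xi_0^n$, so $\xi$ has a density proportional to $e^{-\xi_0}$ on $\mathcal K_n$. The letter $\kappa$ denotes positive constants which may change from line to line and do not depend on $n$. We begin with the behaviour at a single point, for which no limit is needed.

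**Theorem 3.1.** *Let $n\ge1$ and $C_n\sim\mathcal U(\mathcal M_n)$.*

*(a) For every $x\in[0,1]$ the maximal mass $\rho(x)$ has the distribution $\mathrm{Beta}(1,n)$. For every $\theta\in[0,\pi]$ the variable $r(\theta)$ is standard exponential and independent of $\xi-r(\theta)\gamma(\theta)$.*

*(b) For every $\theta\in(0,\pi)$, $\eta\in\mathbb R$ and $j\ge0$ we have $E[Q^{(j)}(\eta)^2]\le(n/2)^{2j}$. In particular, $E[S(\theta)^2]\le n^2$.*

**Proof.** The inequality $\rho(x)\ge t$ means that $C_n\in t(x,\dots,x^n)^T+(1-t)\mathcal M_n$, which has probability $(1-t)^n$. A line parallel to $\gamma(\theta)$ which meets $\mathcal K_n$ does so in a half-line. This half-line is parametrized by $r(\theta)$, and the density of $\xi$ on it is proportional to $e^{-r(\theta)}$. Fubini's theorem now gives (a).

The density of $\xi+s\gamma(\eta)$, $s>0$, is at most $e^s$ times that of $\xi$. Therefore
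$$E\big[r_{\xi+s\gamma(\eta)}(\theta)-r_\xi(\theta)\big]\le e^s-1.$$
For small $s$ we have $r_{\xi+s\gamma(\eta)}(\theta)=\min\{\|f\|^2+sf(\eta)^2\mid f\in V^\sigma,\ f(\theta)=1\}$, and the derivative of this expression at $s=0$ is $Q(\eta)^2$. Since the difference quotients are nonnegative, Fatou's lemma proves (b) for $j=0$.

By M. Riesz's interpolation formula, applied to $f(2\,\cdot)$, there are real numbers $\lambda_l,\eta_l$ with $\sum_l|\lambda_l|=n/2$ such that $f'(\eta)=\sum_l\lambda_lf(\eta+\eta_l)$ for all $f\in V^++V^-$. The general case follows by induction and Minkowski's inequality. $\Box$

Since the marginal distribution does not depend on the point, the distribution of the maximum is governed by the speed at which $\rho$ oscillates. The next result determines this speed.

**Theorem 3.2.** *Let $C_n\sim\mathcal U(\mathcal M_n)$. For distinct $\theta_1,\theta_2\in(0,\pi)$ the vector $(S(\theta_1),S(\theta_2))/n$ converges weakly to a pair of independent copies of a random variable $X$ with*
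$$Ee^{i\lambda X}=e^{-|\lambda|}\sum_{k=0}^\infty\frac{|\lambda|^k}{(k!)^2}.\tag{3.2}$$
*For every bounded measurable function $w$, the positive and negative parts of $S$ satisfy*
$$\frac1n\int_0^\pi w(\theta)S(\theta)_\pm\,d\theta\longrightarrow\frac{e-2}{\pi}\int_0^\pi w(\theta)\,d\theta\qquad\text{in }L^1.\tag{3.3}$$
*In particular, the total variation of $\log\rho$ on $[0,1]$ is $(2(e-2)+o_P(1))\,n$.*

**Proof.** *Step 1: oscillating sums.* Let $\omega_k$ be one of the sequences $2\psi_k(\theta_1)$, $2\psi_k(\theta_2)$, $\psi_k(\theta_1)\pm\psi_k(\theta_2)$. Because $|\arg(1-\alpha e^{i\psi})|\le\pi|\alpha|/2$, we have $\omega_{k+1}-\omega_k=\delta+O(|\alpha_k|)$ with a fixed $\delta\notin2\pi\mathbb Z$. Hence
$$(e^{i\delta}-1)e^{i\omega_k}=e^{i\omega_{k+1}}-e^{i\omega_k}+O(|\alpha_k|).$$
As $v_k$ is increasing, summation by parts gives $|\sum_{j<k}v_je^{i\omega_j}|\le\kappa(v_{k-1}+\sum_{j<k}v_j|\alpha_j|)$. Thus, by (3.1),
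$$E\max_{k\le l}\Big|\sum_{j<k}v_je^{i\omega_j}\Big|\le\kappa\, m_l^{-1/2}\qquad(l\le n).\tag{3.4}$$
By (3.1) and Doob's inequality, the same bound holds for the sums $\sum_{j<k}(\alpha_j^2-v_j)e^{i\omega_j}$, $\sum_{j<k}(\alpha_j^2-v_j)$ and $\sum_{j<k}|\alpha_j|^3$.

The law of $\alpha_k$ depends only on $n-k$, and the fourth moments are summable in this index. A union bound and dominated convergence therefore show that $(1-\max_k|\alpha_k|)^{-1}=O_P(1)$.

*Step 2: bounds for all degrees.* Fix $\theta\in\{\theta_1,\theta_2\}$. From (2.4) we obtain, uniformly in $k$,
$$\log\frac{a_{k+1}}{a_k}=-2\alpha_k\cos\psi_k+\alpha_k^2(1-\cos2\psi_k)+O_P(1)|\alpha_k|^3.$$
Put $M_k=-2\sum_{j<k}\alpha_j\cos\psi_j$ and $\tau_k=\log((n+1)/m_k)$. Since $2\sum_{j<k}v_j=\tau_k+O(1/m_k)$, Step 1 gives for any sequence $l=l(n)\le n$
$$\max_{k\le l}|\log a_k-M_k-\tau_k/2|=O_P(m_l^{-1/2}).\tag{3.5}$$
The martingale $M$ satisfies $EM_k^2\le\kappa(1+\tau_k)$. Doob's inequality on the blocks $2^{i-1}\le1+\tau_k<2^i$ shows for $R\ge1$ that
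$$P\big(\max_k(|M_k|-\tau_k/4)>R\big)\le\kappa\sum_{i\ge1}\frac{2^i}{(R+2^i)^2},$$
which tends to 0 as $R\to\infty$. Hence there is a tight sequence $H_n$ with
$$H_n^{-1}(n/m_k)^{1/4}\le a_k\le H_n(n/m_k)^{3/4}\qquad(0\le k\le n).\tag{3.6}$$
In particular, $n^{-1}\sum_ka_k$ and its reciprocal are tight. By (2.6) the same is true of $K^\pm(\theta,\theta)/n$.

Now let $z_k=\psi_k'/n$ and $y_k=a_k'/(na_k)$. By (2.5) and (3.6) we have $0<z_k\le\kappa H_n^2(m_k/n)^{1/4}$. Differentiating (2.4) gives $y_k=\sum_{j<k}z_j(N_{j+1}-N_j)$, where $N_0=0$ and
$$N_{j+1}-N_j=\frac{2\alpha_j\sin\psi_j}{|1-\alpha_je^{i\psi_j}|^2}=2\alpha_j\sin\psi_j+2\alpha_j^2\sin2\psi_j+O_P(1)|\alpha_j|^3.\tag{3.7}$$
The sequence $z_j$ is predictable, and truncating it at $R(m_j/n)^{1/4}$ changes it only with small probability if $R$ is large. After this truncation both $\sum_jE[z_j^2\alpha_j^2]$ and $\sum_jE[z_j\alpha_j^2]$ are bounded in $n$. Applying Doob's inequality to the first term in (3.7) and Markov's inequality to the others, we find $\max_k|y_k|=O_P(1)$.

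The term $a_n\sin\psi_n/\sin\theta$ in (2.6) is therefore $O_P(n^{3/4})$, and its derivative is $O_P(n^{7/4})$. Consequently
$$\frac{S(\theta)}n=-\frac{\sum_ka_ky_k}{\sum_ka_k}+o_P(1).\tag{3.8}$$

*Step 3: the diffusion limit.* Fix $\varepsilon\in(0,1)$ and consider $k=\lfloor ns\rfloor$, $0\le s\le1-\varepsilon$. Write $\tau=-\log(1-s)$. By (3.4), the predictable covariation matrix of the four martingales $M_k$ and $2\sum_{j<k}\alpha_j\sin\psi_j$, taken at $\theta_1$ and $\theta_2$, converges in probability to $\tau I_4$. The sum of the fourth moments of their increments tends to 0. By the martingale invariance principle they converge to four independent standard Brownian motions evaluated at time $\tau$.

Denote the pair belonging to $\theta$ by $(B,W)$. From (3.5), (2.5), (3.7) and Step 1 we obtain the joint weak convergence of processes
$$a_k\Rightarrow e^{B_\tau+\tau/2},\qquad \frac1n\sum_{j\le k}a_j\Rightarrow A_\tau:=\int_0^\tau e^{B_u-u/2}du,\qquad z_k\Rightarrow A_\tau e^{-B_\tau-\tau/2},\qquad N_k\Rightarrow W_\tau.$$
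On this range $N$ is the sum of a martingale with bounded expected quadratic variation and a process with bounded expected total variation. Indeed, the increments of the latter are at most $\kappa\alpha_j^2(1-|\alpha_j|)^{-2}$ in absolute value. Under this condition, joint convergence of integrands and integrators implies joint convergence with the stochastic integrals [Kurtz and Protter (1991), Theorem 2.2]. Thus
$$y_k\Rightarrow Y_\tau:=\int_0^\tau A_ue^{-B_u-u/2}\,dW_u.$$
Both $A_\tau$ and $Y_\tau$ converge almost surely as $\tau\to\infty$. By Step 2, the indices $k>(1-\varepsilon)n$ contribute at most $\varepsilon^{1/4}O_P(1)$ to $n^{-1}\sum_ka_k(1+|y_k|)$, where the $O_P(1)$ term does not depend on $\varepsilon$. Letting $\varepsilon\to0$ in (3.8), we conclude that $(S(\theta_1),S(\theta_2))/n$ converges to two independent copies of
$$X=-\frac1{A_\infty}\int_0^\infty Y_\tau\,dA_\tau.$$

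*Step 4: the distribution of $X$.* Given $B$, the variable $X$ is centered normal with variance $\int_0^\infty Z_u^2e^{-2u}du$, where
$$Z_u=A_u(1-A_u/A_\infty)e^{-B_u+u/2}.$$
A theorem of Matsumoto and Yor (2001), with drift parameter 1 and time rescaled by 4, states that
$$\tilde A_\tau:=\Big(\frac1{A_\tau}-\frac1{A_\infty}\Big)^{-1}=\int_0^\tau e^{\tilde B_u+u/2}du$$
for a standard Brownian motion $\tilde B$. Differentiating this identity shows that $Z_\tau=\tilde A_\tau e^{-\tilde B_\tau-\tau/2}$. Hence $Z_0=0$, $dZ=d\tau-Z\,d\tilde B$ and $EZ_\tau=\tau$.

Let $\Phi(l)=\sum_kl^k/(k!)^2$ and $U(z,l)=e^{-l(1+z)}(\Phi(l)+zl\Phi'(l))$. Using $(l\Phi')'=\Phi$, one checks that
$$\tfrac12z^2U_{zz}+U_z-lU_l-\tfrac12l^2z^2U=0.$$
By Itô's formula, for $\lambda>0$ the process
$$U(Z_\tau,\lambda e^{-\tau})\exp\Big(-\frac{\lambda^2}2\int_0^\tau Z_u^2e^{-2u}du\Big)$$
is a bounded martingale. Since $Z_\tau e^{-\tau}\to0$ in probability, its first factor tends to 1. Thus $Ee^{i\lambda X}=U(0,\lambda)$, which is (3.2).

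It follows that
$$EX_\pm=\frac1\pi\int_0^\infty\frac{1-e^{-\lambda}\Phi(\lambda)}{\lambda^2}\,d\lambda=\frac1\pi\Big(1-\sum_{k\ge2}\frac1{k(k-1)\,k!}\Big)=\frac{e-2}\pi,$$
where the last step uses $\frac1{k(k-1)k!}=\frac1{(k-1)(k-1)!}-\frac1{k\,k!}-\frac1{k!}$.

Finally, replace $S_\pm/n$ in (3.3) by $\min(S_\pm/n,R)$. By Step 3 and dominated convergence, the mean of the resulting integral tends to $E\min(X_\pm,R)\int_0^\pi w$ and its variance tends to 0. By Theorem 3.1(b), the truncation error in $L^1$ is at most $\pi\sup|w|/R$. Letting $R\to\infty$ proves (3.3). $\Box$

The distribution (3.2) is the case $\beta=4$, $s=1$ of Theorem 1.3 in Forrester (2022), and the value of $EX_+$ agrees with formula (1.10) there. We can now prove the main result.

**Theorem 3.3.** *Let $C_n\sim\mathcal U(\mathcal M_n)$ and $b_n=\log n+\log\log n$. For every continuous function $h$ on $[0,1]$,*
$$\lim_{n\to\infty}P\big(n\rho(x)\le b_n+h(x)\text{ for all }x\in[0,1]\big)=\exp\Big(-\frac{e-2}\pi\int_0^1\frac{e^{-h(x)}}{\sqrt{x(1-x)}}\,dx\Big).\tag{3.9}$$
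*In particular, (1.3) holds. If $x_n^*$ is a measurable maximizer of $\rho$, then for all $x\in[0,1]$ and $s\in\mathbb R$*
$$\lim_{n\to\infty}P\big(x_n^*\le x,\ nD_n(C_n)-b_n\le s\big)=\frac2\pi\arcsin(\sqrt x)\,\exp\big(-(e-2)e^{-s}\big).\tag{3.10}$$

**Proof.** We regard $h$ as a function of $\theta\in[0,\pi]$. By monotonicity and uniform approximation we may assume that it is continuously differentiable. Put
$$g=r-h,\qquad T(t)=\inf\{\theta\in[0,\pi]\mid g(\theta)\ge t\},\qquad \Lambda(\theta)=\frac{e-2}\pi\int_0^\theta e^{-h(\eta)}d\eta,$$
with $\inf\emptyset=\infty$. We will show that
$$P(T(t_n)>\pi)\to e^{-\Lambda(\pi)}\qquad\text{whenever }t_n=b_n+o(1).\tag{3.11}$$
Applied to $h+s$ for all $s$, this shows that $\max g-b_n$ converges to a continuous distribution. Since then $\max|r-n\rho|=|1-n/\xi_0|\max r=O_P(n^{-1/2}\log n)$, assertion (3.9) follows.

*Step 1: a first passage identity.* The running maximum of the Lipschitz function $g$ is Lipschitz. Its derivative equals $g'(\theta)_+\,I\{g<g(\theta)\text{ on }[0,\theta)\}$ almost everywhere. A change of variables gives, for $0\le\theta_1<\theta_2\le\pi$ and measurable $\phi\ge0$,
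$$\int\phi(t)\,I\{\theta_1<T(t)\le\theta_2\}\,dt=\int_{\theta_1}^{\theta_2}\phi(g(\theta))\,g'(\theta)_+\,I\{g<g(\theta)\text{ on }[0,\theta)\}\,d\theta.$$
We take expectations, insert $g'=rS-h'$, and integrate out $r(\theta)$ by Theorem 3.1(a) and Lemma 2.2. For almost every $t>\max|h|$ this yields
$$P(\theta_1<T(t)\le\theta_2)=\int_{\theta_1}^{\theta_2}e^{-u}\,E\big[(uS(\theta)-h'(\theta))_+\,I_{\mathcal E_\theta}\big]\,d\theta,\tag{3.12}$$
where $u=t+h(\theta)$ and
$$\mathcal E_\theta=\{r^{\theta,u}(\eta)<t+h(\eta)\text{ for all }\eta\in[0,\theta)\}.$$

From now on $\theta_1,\theta_2$ are rational multiples of $\pi$. Every sequence $b_n+o(1)$ lies between two sequences of the same form for which (3.12) holds for all such $\theta_1,\theta_2$. Since $T$ is monotone in $t$, we may assume that $t=t_n$ has this property. We have $nue^{-u}\to e^{-h(\theta)}$ uniformly in $\theta$, and $ES(\theta)_+\le n$. Therefore
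$$P(\theta_1<T(t_n)\le\theta_2)=\frac1n\int_{\theta_1}^{\theta_2}e^{-h(\theta)}E[S(\theta)_+I_{\mathcal E_\theta}]\,d\theta+o(1).\tag{3.13}$$
In this formula $\mathcal E_\theta$ may be modified on events whose probability tends to 0 for each fixed $\theta\in(0,\pi)$. This follows from Theorem 3.1(b), the Cauchy–Schwarz inequality and dominated convergence.

*Step 2: the lower bound in (3.11).* If $r(\theta)\le u$, which has probability $1-e^{-u}\to1$, then $r^{\theta,u}\ge r$. In this case $\mathcal E_\theta$ implies $T(t_n)>\theta_1$ for $\theta>\theta_1$. Hence (3.13) and (3.3) give
$$P(\theta_1<T(t_n)\le\theta_2)\le(\Lambda(\theta_2)-\Lambda(\theta_1))\,P(T(t_n)>\theta_1)+o(1).$$
Moreover, $P(T(t_n)>0)\to1$ by Theorem 3.1(a). Iterating over a partition of $[0,\theta_2]$ and letting its mesh tend to 0, we obtain
$$\liminf_{n\to\infty}P(T(t_n)>\theta_2)\ge e^{-\Lambda(\theta_2)}.\tag{3.14}$$
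By monotonicity this holds for every sequence $t_n=b_n+o(1)$.

*Step 3: the upper bound in (3.11).* Here we need to know that raising the mass at $\theta$ does not create an earlier passage. More precisely, we show below that for fixed $\theta\in(0,\pi)$ and $\varepsilon>0$
$$P\big(\{S(\theta)\ge1,\ T(t_n-\varepsilon)>\theta\}\setminus\mathcal E_\theta\big)\to0.\tag{3.15}$$
The event $0<S(\theta)<1$ contributes $O(1/n)$ to (3.13). Thus (3.15), (3.3) and (3.14), the last applied to $h-\varepsilon$, give
$$\begin{aligned}P(\theta_1<T(t_n)\le\theta_2)&\ge(\Lambda(\theta_2)-\Lambda(\theta_1))\,P(T(t_n-\varepsilon)>\theta_2)-o(1)\\&\ge(\Lambda(\theta_2)-\Lambda(\theta_1))\exp(-e^\varepsilon\Lambda(\theta_2))-o(1).\end{aligned}$$
Summing over a partition of $[0,\pi]$ and refining it, we find
$$\liminf_{n\to\infty} P(T(t_n)\le\pi)\ge\int_0^{\Lambda(\pi)}\exp(-e^\varepsilon y)\,dy.$$
Letting $\varepsilon\to0$ and using (3.14) proves (3.11).

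It remains to verify (3.15). Put $\ell=(\log n)^5$ and write $\eta=\theta-d$ with $0<d\le\theta$. Constants may now depend on $\theta$ and $h$, and $n$ is assumed to be large.

*Step 4: proof of (3.15) in the range $d\ge\ell/n$.* Let $k=\lceil n/\ell\rceil$ and $\beta_j=(a_j(\theta)a_j(\eta))^{1/2}$. We have $|\sin((\theta\pm\eta)/2)|\ge d/\pi\ge1/(\pi k)$. Hence (2.2) gives, for every $j\le n$,
$$|K(\theta,\pm\eta)|\le\pi k\beta_j+\sum_{i=j+1}^n\beta_i.$$
We average over $n-k<j\le n$ and apply the Cauchy–Schwarz inequality and (3.6). This yields
$$K(\theta,\pm\eta)^2\le(\pi+1)^2K(\eta,\eta)\sum_{j=n-k+1}^na_j(\theta)=K(\eta,\eta)\,O_P(n\ell^{-1/4}),$$
where the $O_P$ term does not depend on $\eta$.

For each $\eta$ choose a sign which attains the maximum in (2.7) at $\eta$. For this sign $K^\pm(\eta,\eta)\ge K(\eta,\eta)/2$, while $n/K^\pm(\theta,\theta)=O_P(1)$ holds for both signs. Now (2.8) and the first inequality in (2.9) show that, uniformly in this range,
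$$r^{\theta,u}(\eta)\le r(\eta)\big(1+O_P(\ell^{-1/4})\big).$$
Since $\ell^{-1/4}\log n\to0$, with probability tending to 1 the inequality $r(\eta)<t_n-\varepsilon+h(\eta)$ implies $r^{\theta,u}(\eta)<t_n+h(\eta)$ simultaneously for all these $\eta$.

*Step 5: proof of (3.15) in the range $0<d\le\ell/n$.* We first show that, with probability tending to 1,
$$uG(\eta)\ge\kappa\sqrt{\log n}\,\min(1,nd)^2\qquad\text{for all }0<d\le\ell/n.\tag{3.16}$$
Let $q=\lfloor n/10\rfloor$, $j_0=\min(q,\lfloor1/d\rfloor)$ and $\bar\theta=(\theta+\eta)/2$. Because $\sin\bar\theta\le|\sin j_0\bar\theta|+|\sin(j_0+1)\bar\theta|$, there is a $j\in\{j_0,j_0+1\}$ with
$$|\cos j\eta-\cos j\theta|=2|\sin(j\bar\theta)\sin(jd/2)|\ge\kappa\min(1,nd).$$
Let $f_0(v)$ be the one among $1$, $\sin v$, $\cos(v/2)$, $\sin(v/2)$ which belongs to $V^\sigma$, and set
$$f(v)=f_0(v)\,(\cos jv-\cos j\theta)\,\frac1q\sum_{i=1}^q\cos(iv)\cos(i\eta).$$
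Then $f\in V^\sigma$, $f(\theta)=0$ and $|f(\eta)|\ge\kappa\min(1,nd)$. The usual bound for the Dirichlet kernel gives $|f(v)|\le\kappa/(1+n|v-\eta|)$ on $[0,\pi]$. The degree of $f^2$ is at most $n'=\lfloor n/2\rfloor$, so (2.3) yields
$$\|f\|^2\le\kappa\frac{\xi_0}nJ(\eta),\qquad J(\eta)=\int_0^\pi\frac{n\,dv}{(1+n|v-\eta|)^2\,a_{n'}(v)}.$$

From (2.4) we have
$$(a_k/a_{k+1})^{12}\le1+24\alpha_k\cos\psi_k+\kappa\alpha_k^2(1-|\alpha_k|)^{-12}.$$
For $k<n'$ the conditional expectation of the right-hand side, given $\alpha_0,\dots,\alpha_{k-1}$, is at most $1+\kappa/n$. Hence $E[a_{n'}(v)^{-12}]\le\kappa$ uniformly in $v$, and $E[J(\eta)^{12}]\le\kappa$ by Minkowski's inequality. The function $J$ changes by a factor of at most 4 over a distance $1/n$. A union bound over $O(\ell)$ points therefore shows that $J\le4\sqrt{\log n}$ on $[\theta-\ell/n,\theta]$ with probability $1-O(1/\log n)$. Since $u\ge\log n$ and $\xi_0/n\to1$ in probability, (3.16) follows from (2.8).

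By Theorem 3.1(b),
$$\sup_{\theta-1/n\le v\le\theta}|Q''(v)|\le|Q''(\theta)|+\int_{\theta-1/n}^{\theta}|Q'''(v)|\,dv=O_P(n^2).$$
Uniformly for $d\le1/n$, Taylor's formula thus gives
$$Q(\eta)^2\ge2Q(\eta)-1\ge1+dS(\theta)-(nd)^2O_P(1).$$
We combine this with (3.16) for $d\le1/n$, and use (3.16) alone for $d>1/n$. Outside an event of probability tending to 0, the condition $S(\theta)\ge1$ and the second inequality in (2.9) then imply
$$\frac u{r^{\theta,u}(\eta)}\ge1+d>1+\frac{d\max|h'|}{\log n}\ge\frac u{t_n+h(\eta)}\qquad\text{for all }0<d\le\ell/n.$$
Together with Step 4 this establishes (3.15), and hence (3.9).

*Step 6: the diameter and the maximizer.* Formula (1.3) follows from (3.9) with $h\equiv s$ and Lemma 2.1. By approximation from above and below, (3.9) extends to step functions. Let $0<x<1$ and $p=\frac2\pi\arcsin\sqrt x$. The maxima of $n\rho-b_n$ over $[0,x]$ and $[x,1]$ then converge jointly to independent variables with distribution functions $\exp(-p(e-2)e^{-s})$ and $\exp(-(1-p)(e-2)e^{-s})$. The probability that the first of these exceeds the second and is at most $s$ equals $p\exp(-(e-2)e^{-s})$. This proves (3.10) for $0<x<1$, and the endpoints follow from (1.3) and monotonicity. $\Box$

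**Remark 3.4.** For $n=2m-1$, consider the measure in $\mathcal S_n(C_n)$ supported on the $m$ roots studied by Birke and Dette (2008). Its weights are Dirichlet distributed with all parameters equal to 2 [Gamboa and Rouault (2010), Theorem 4.8]. They can be written as $g_i/\sum_jg_j$ with independent variables satisfying $P(g_i>t)=(1+t)e^{-t}$. The largest weight $w_{\max}$ therefore satisfies $P(nw_{\max}-b_n\le s)\to\exp(-\frac12e^{-s})$. The limit law of the standardized diameter is this distribution shifted to the right by $\log(2(e-2))\approx0.362$.

## References

M. Birke, H. Dette (2008). A note on random orthogonal polynomials on a compact interval. arXiv:0809.4936.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann. Probab. 21, 1295–1309.

H. Dette, W. J. Studden (1997). The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis. Wiley, New York.

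H. Dette, D. Tomecki, M. Venker (2020). Random moment problems under constraints. Ann. Probab. 48, 672–713.

J. Durbin (1985). The first-passage density of a continuous Gaussian process to a general boundary. J. Appl. Probab. 22, 99–122.

P. J. Forrester (2022). Joint moments of a characteristic polynomial and its derivative for the circular β-ensemble. arXiv:2012.08618.

F. Gamboa, L.-V. Lozada-Chang (2004). Large deviations for random power moment problem. Ann. Probab. 32, 2819–2837.

F. Gamboa, A. Rouault (2010). Canonical moments and random spectral measures. J. Theoret. Probab. 23, 1015–1038. arXiv:0801.4400.

S. Karlin, W. J. Studden (1966). Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

R. Killip, I. Nenciu (2004). Matrix models for circular ensembles. Int. Math. Res. Not. 50, 2665–2701.

R. Killip, M. Stoiciu (2009). Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. Duke Math. J. 146, 361–399.

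T. G. Kurtz, P. Protter (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. Ann. Probab. 19, 1035–1070.

B. G. Lindsay, P. Basak (2000). Moments determine the tail of a distribution (but not much else). Amer. Statist. 54, 248–251.

H. Matsumoto, M. Yor (2001). A relationship between Brownian motions with opposite drifts via certain enlargements of the Brownian filtration. Osaka J. Math. 38, 383–398.

B. Simon (2005). Orthogonal Polynomials on the Unit Circle, Parts 1 and 2. Amer. Math. Soc., Providence, RI.

B. Valkó, B. Virág (2009). Continuum limits of random matrices and the Brownian carousel. Invent. Math. 177, 463–508.
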